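# The Exponential Cost of Unknown Margins for Entity Evolutionary Networks with Poisson Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Given entity counts from a stream of documents, a nonparanormal graphical model estimates the evolving links among the entities without knowing their marginal distributions. SetEvolve (Yang et al., 2019) states a polynomial sample bound for this task and tests robustness by adding Poisson noise to the counts. We determine how much of this noise any method can tolerate.

Consider $m$ entities, counts at most $k$, noise rate $\lambda$, and links of strength at least $\kappa$, where $\kappa$ is below a small constant. For Lipschitz evolution, precision matrices with bounded row sums, and nondegenerate sub-Gaussian margins, the minimax number of documents is
$$\Big[\kappa^{-1}(1+\lambda/r)^{r}\Big]^{\Theta(1)}\log m,\qquad r=\min\{k,1/\kappa\}.$$
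With known margins, $\mathrm{poly}(k,\lambda,1/\kappa)\log m$ documents suffice. The lower bound comes from two Gaussian copula models with the same joint moments up to order $N$, one of which has an extra link of strength $\Omega(1/N)$. For unbounded counts whose probability of being zero is bounded away from 0 and 1, and for $\kappa\le\lambda^{-3}$, the bracket becomes $\kappa^{-1}\exp(\lambda^{1/3}\log^{2/3}(1/\kappa))$.

**Keywords:** network construction, Gaussian copulas, Poisson noise, minimax lower bounds

## 1 Introduction

Given a text corpus, the entity counts extracted from it are rarely exact. For example, an entity linker may report a gene in articles that never discuss it. A method that builds networks from these counts should tolerate such spurious mentions. It should also avoid assuming a particular distribution for each entity.

SetEvolve [19] pursues both goals with an evolving nonparanormal model. Its theorem states that $C(d^2\log m)^3$ clean documents suffice for a network of degree $d$. Its robustness to added Poisson noise is examined only by simulation. We ask whether a polynomial guarantee can be extended to that noise, by any estimator.

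**Related work.** Without noise, unknown margins cost little. The nonparanormal model [11] can be learned at Gaussian rates from continuous data [10] and from binary data [8]. Time-varying graphs are treated in [9], and minimax rates for their continuous nonparanormal version are given in [13]. With Gaussian margins, additive noise also has only a polynomial cost [12]. Sarkar et al. [16] combine a Gaussian copula, unknown margins and measurement error in a Bayesian method. We know of no earlier lower bound that separates known from unknown margins for graph recovery under noise.

Recovering a single distribution from smooth noise is known to be expensive [7], and moment matching is a standard way to prove this [1, 18]. Such results do not settle our question. Changing a margin leaves the graph unchanged, while a general perturbation of the joint law leaves the Gaussian copula family.

**Present work.** We find the minimax sample size up to a constant factor in the exponent, under the assumptions of Section 2.1. There are two challenges: 1) matching many moments while keeping both hypotheses exact Gaussian copulas, and 2) estimating links more accurately than the margins can be estimated.

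For the first, we use the old observation behind Sheppard's correction, that rounding resembles additive noise. Blurring the middle variable of a path creates a link between its ends. We show that unevenly spaced thresholds imitate this blur exactly, up to any prescribed moment order. Exactness comes from a fixed-point argument adapted from the construction of spherical designs [2].

For the second, we cut each count at a random threshold. This can only shrink the apparent correlation, and at a well-placed threshold the loss is of second order.

We also treat counts with a substantial mass at zero. The cube-root exponent there, and the complex-analytic idea behind its upper bound, come from population recovery [6, 14]. Our contribution in that case is that the copula structure does not reduce the cost when $\kappa\le\lambda^{-3}$.

## 2 LinkMask

### 2.1 Overview

A discrete variable cannot be transformed into a Gaussian one, so we read the model of [19] in the usual latent form [8]. Document $i\le n$ has time $i/n$ and an independent latent vector $Z\sim\mathcal N(0,\Sigma(i/n))$. Here $\Sigma(t)$ is an $m\times m$ correlation matrix with inverse $\Theta(t)$. The clean and observed counts are
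$$Y_j=\min\{x:F_j(x)\ge\Phi(Z_j)\},\qquad W_j=Y_j+\Pi_j .$$
The margins $F_j$ are unknown distribution functions on $\{0,\dots,k\}$, constant in time, with $1\le k\le\infty$. The $\Pi_j$ are independent Poisson variables of known rate $\lambda>0$. The goal is to recover the support of $\Theta(t_0)$ at a given $t_0\in[0,1]$.

Fix $M\ge10$. We use the following assumptions.

- **(A1)** The entries of $\Sigma(t)$ are $M$-Lipschitz. The rows of $\Theta(t)$ have $\ell_1$ norm at most $M$. Nonzero entries of $\Theta(t_0)$ have modulus at least $\kappa$.
- **(A2)** Each set $\mathcal C_j=\{x\in\mathbb Z:1/M\le F_j(x)\le1-1/M\}$ is nonempty. We write $\sigma_j=|\mathcal C_j|$.
- **(A3)** $\mathbb E\exp\big((Y_j-\mathbb EY_j)^2/(M\sigma_j)^2\big)\le2$.

For zero-inflated counts, we replace (A2) and (A3) by

- **(Z)** $1/M\le\mathbb P(Y_j=0)\le1-1/M$.

Estimators know $M,k,\lambda,\kappa$ and may be randomized. Positive constants $c,C$ may change from line to line. They are absolute in Section 2.2 and depend only on $M$ elsewhere.

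Let $p_\lambda$ be the Poisson mass function and $\Delta$ the forward difference. The Charlier polynomials $\partial_\lambda^jp_\lambda/p_\lambda$ form an orthogonal basis of $L^2(p_\lambda)$ with squared norms $j!/\lambda^j$. By Cauchy–Schwarz,
$$\|\partial_\lambda^Np_\lambda\|_1\le\sqrt{N!/\lambda^N}.\tag{1}$$
The inner product of $g$ with the $j$th polynomial is $\mathbb E\Delta^jg(\Pi)$, and averaging over the noise is the operator $e^{\lambda\Delta}$. So if $h$ is bounded or a polynomial, then $\hat h=e^{-\lambda\Delta}h$ satisfies
$$\mathbb E\hat h(y+\Pi)=h(y),\qquad \mathbb E\hat h(y+\Pi)^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\big(\Delta^jh(y)\big)^2.\tag{2}$$

### 2.2 Hidden Link Construction

Our construction, LinkMask, uses three entities. Let $Z,\xi,\xi_1,\xi_3$ be independent standard normals. For $0\le s\le1$ put
$$Z_1=\frac{Z+3\xi_1}{\sqrt{10}},\qquad Z_2=\frac{Z-s\xi}{\sqrt{1+s^2}},\qquad Z_3=\frac{Z+3\xi_3}{\sqrt{10}}.$$
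Then $\Sigma_{13}=1/10$ and $\Sigma_{12}=\Sigma_{23}=(10+10s^2)^{-1/2}$. By a Neumann series, the rows of $\Theta$ have $\ell_1$ norm below 3. Cofactors give $|\Theta_{12}|=|\Theta_{23}|\ge1/5$ and
$$|\Theta_{13}|=\frac{s^2}{10(1+s^2)\det\Sigma}\ge\frac{s^2}{20}.$$
The graph is a *path* when $s=0$ and a *triangle* when $s>0$.

Both graphs satisfy the irrepresentability condition for the graphical lasso [15]. For the path, the relevant quantity is the $\ell_1$ norm of the gradient of $\Sigma_{12}\Sigma_{23}/\Sigma_{22}$, which is $2/\sqrt{10}+1/10<3/4$.

Set $Y_1=\mathbb 1\{Z_1>0\}$ and $Y_3=\mathbb 1\{Z_3>0\}$. Let $Y_2$ be the number of thresholds lying below $Z-s\xi$. The triangle uses thresholds $u_0<\dots<u_{K-1}$, and the path uses $v_0<\dots<v_{K-1}$. We call the two models *$N$-matched* if they give the same value to $\mathbb E[Y_2^jg(Y_1,Y_3)]$ for all $j\le N$ and all $g$.

Write $q(z)=\Phi(z/3)$ and $\phi=\Phi'$. Let $\mathcal H$ be the space of functions $H(x,w)=\sum_{l=0}^2P_l(x)w^l$, where the $P_l$ are real polynomials of degree less than $N$. The models are $N$-matched if
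$$\sum_{x=0}^{K-1}\mathbb E\int_{u_x+s\xi}^{v_x}H(x,q(z))\,\phi(z)\,dz=0\qquad\text{for all }H\in\mathcal H.\tag{3}$$
Indeed, $\mathbb E[g(Y_1,Y_3)\mid Z,\xi]$ is a quadratic in $q(Z)$. For $x<K$, the event $Y_2\le x$ is $Z\le u_x+s\xi$ in the triangle and $Z\le v_x$ in the path. Finally,
$$Y_2^j=K^j-\sum_{x<K}\big((x+1)^j-x^j\big)\mathbb 1\{Y_2\le x\}.$$

The next lemma solves (3) by moving each threshold in a direction chosen by the test function, as in [2].

**Lemma 1.** *Let $v$ depend continuously on $\delta\in[-\eta,\eta]^K$, and let $R(\delta,H)$ be the left side of (3). Suppose that $\ell_x$ are linear functionals, that $\Lambda(H)=\sum_x|\ell_x(H)|$ is a norm on $\mathcal H$, and that*
$$\Big|R(\delta,H)-\sum_x\delta_x\ell_x(H)\Big|\le\frac\eta2\Lambda(H)\qquad\text{for all }\delta,H.$$
*Then (3) holds for some $\delta$.*

*Proof.* Put $\delta_x(H)=\eta\max\{-1,\min\{1,\ell_x(H)\}\}$. Then $R(\delta(H),H)\ge\frac\eta2\Lambda(H)-\eta K$. Identify $\mathcal H$ with its dual through an inner product. The continuous vector field $H\mapsto R(\delta(H),\cdot)$ points outward on a large sphere, so it has a zero by Brouwer's theorem. ∎

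We also need to know that the local coefficients of $H$ vary slowly. For polynomials $P_0,P_1,P_2$ in $z$ of degree less than $N$, define
$$f_0=b\phi\,(P_0+P_1q+P_2q^2),\quad f_1=b^2\phi q'\,(P_1+2P_2q),\quad f_2=b^3\phi q'^2P_2.\tag{4}$$
Let $S=\sum_l\|f_l\|_{L^1(\mathbb R)}$ and $S'=\sum_l\|f_l'\|_{L^1(\mathbb R)}$.

**Lemma 2.** *There is an absolute constant $A$ such that, for $N\ge2$ and $1/N\le b\le1$,*
$$S'\le A\sqrt N\,S,\qquad\sum_l\int_{|z|>A\sqrt N}|f_l|\le S/2.$$

*Proof.* On $[-\sqrt N,\sqrt N]$, the prefactors $b\phi(bq')^l$ are at least $C^{-N}$. Solving the triangular system (4) gives $|P_l|\le C^N\sum_i|f_i|$ there. By Markov's inequality for derivatives, the maximum of $|P_l|$ on this interval is at most $CN^2$ times its mean. It is therefore at most $C^NS$. Bernstein's growth bound for polynomials now gives
$$|P_l(\zeta)|\le C^NS\,(1+2|\zeta|/\sqrt N)^N\qquad(\zeta\in\mathbb C).$$

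Let $z$ be real and $|\zeta-z|\le\sqrt N$. Then $|\phi(\zeta)|\le e^{N-z^2/4}$ and $|q(\zeta)|,|q'(\zeta)|\le C^N$. Also $(3+2|z|/\sqrt N)^N\le C^Ne^{z^2/8}$. Hence
$$|f_l(\zeta)|\le C^NSe^{-z^2/8}.$$
Taking $\zeta=z$ proves the second claim for large $A$.

Cauchy's estimate gives $\|f_l^{(N)}\|_1\le N!\,N^{-N/2}C^NS\le(C\sqrt N)^NS$. The first claim follows from the Kolmogorov–Stein inequality [17] on $\mathbb R$,
$$\|f'\|_1\le\tfrac\pi2\,\|f\|_1^{1-1/N}\|f^{(N)}\|_1^{1/N}.\qquad∎$$

Below, $e_x$ equals $-\frac14,0,\frac14$ according as $x\equiv0,1,2\pmod 3$. The averages of $e_x,e_x^2,e_x^3$ over a period are $(\mu_1,\mu_2,\mu_3)=(0,\frac1{24},0)$. These are also the first three moments of $\xi/\sqrt{24}$.

**Proposition 3.** *For every $N$ above an absolute constant $N_0$, there are an $N$-matched path and triangle with $K\le CN$, margins satisfying (A2) and (A3), and $|\Theta_{13}|\ge c/N$ in the triangle.*

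*Proof.* We will choose a small constant $\eta\le1/12$ and then a small constant $\alpha$. Let $N\ge\alpha^{-2}$ and set
$$b=\frac{\alpha}{\sqrt N},\quad s=\frac b{\sqrt{24}},\quad K=3\Big\lceil\frac{A\sqrt N}b\Big\rceil,\quad u_x=b\Big(x-\frac{K-1}2\Big),\quad v_x=u_x+b(e_x+\delta_x).$$
Both threshold sequences increase, and $b(|u_x|+1)\le C\alpha$.

Regard the $P_l$ as polynomials in $u_x$. Expanding $H(x,\cdot)$ around $q(u_x)$ and substituting $z=u_x+by$ gives
$$R(\delta,H)=\sum_{x,l}f_l(u_x)\,\mathbb E\int_{\xi/\sqrt{24}}^{e_x+\delta_x}\frac{\phi(u_x+by)}{\phi(u_x)}\Big(\frac{q(u_x+by)-q(u_x)}{bq'(u_x)}\Big)^ldy.$$
The ratios $\phi(u_x+by)/\phi(u_x)$ and $q'(u_x+by)/q'(u_x)$ are both $1+O(\alpha e^{2|y|})$. So the integrand is $y^l+O(\alpha e^{C|y|})$, and
$$R(\delta,H)=\sum_{x,l}f_l(u_x)\Big[\frac{(e_x+\delta_x)^{l+1}-\mu_{l+1}}{l+1}+O(\alpha)\Big].\tag{5}$$

Split the indices into consecutive blocks of three, and let $\bar u_x$ be the middle threshold of the block of $x$. Let $G$ be the sum of $\sum_l|f_l|$ over these midpoints. The intervals of length $3b$ centered at the midpoints tile an interval containing $[-A\sqrt N,A\sqrt N]$. Lemma 2 therefore gives
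$$S/2\le3b(G+S'),\qquad S'\le6A\alpha(G+S').$$
For small $\alpha$ we get $S'\le C\alpha G$. Moreover, $G=0$ forces $S=0$ and hence $H=0$.

Put $\ell_x(H)=\sum_lf_l(\bar u_x)e_x^l$. A quadratic is determined by its values at $-\frac14,0,\frac14$, so $\Lambda(H)\ge cG$. Replacing $f_l(u_x)$ by $f_l(\bar u_x)$ changes (5) by $O(S')$. After this replacement, the terms $e_x^{l+1}-\mu_{l+1}$ cancel within each block. Thus
$$\Big|R(\delta,H)-\sum_x\delta_x\ell_x(H)\Big|\le C(\alpha+\eta^2)\Lambda(H).$$
Choose $\eta$ and then $\alpha$ so that Lemma 1 applies. The resulting models are $N$-matched, with $K=O(N)$ and $|\Theta_{13}|\ge\alpha^2/(480N)$.

In both models, the $x$th threshold on the scale of $Z_2$ lies within $b/2$ of $u_x$. Hence $|Y_2-K/2|\le|Z_2|/b+1$, and $\sigma_2\ge2/b$ for small $b$. It follows that $|Y_2-\mathbb EY_2|\le\sigma_2(|Z_2|+1)/2$, which gives (A3). The fair bits $Y_1,Y_3$ satisfy both assumptions as well. ∎

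The next version keeps a constant mass at zero.

**Proposition 4.** *Let $N\ge1$, and let $K\ge3N+6$ be divisible by 3. There are an $N$-matched path and triangle with margins satisfying (Z), and $|\Theta_{13}|\ge cK^{-4}e^{-CN^2/K}$ in the triangle.*

*Proof.* Let $b=1/(4K)$ and $\eta\le1$. Define
$$q(u_x)=\tfrac12+b(x+e_x),\qquad v_x=u_x+b\delta_x,\qquad s=\eta b.$$
The $u_x$ are bounded by an absolute constant. They are spaced at least $3b$ apart because $q'\le1/7$, so the $v_x$ increase too. Since $|u_0|,|v_0|\le0.1$, assumption (Z) holds.

Write $H(x,\frac12+b(x+y))=\sum_{l=0}^2Q_l(x)y^l$, where $\deg Q_l\le N+1$. Put
$$G_x=\sum_l|Q_l(x)|,\qquad\ell_x(H)=b\,\phi(u_x)\sum_lQ_l(x)e_x^l.$$
At $z=u_x+bt$, the integrand of (3) is $\ell_x(H)/b+O(G_x(|t|+t^2))$. Integrating over $t$ from $\eta\xi$ to $\delta_x$ and using $\mathbb E\xi=0$ gives
$$\Big|R(\delta,H)-\sum_x\delta_x\ell_x(H)\Big|\le C\eta^2b\sum_xG_x.$$

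Coppersmith and Rivlin [5] proved that a polynomial of degree $D\le T$, bounded by 1 at $0,1,\dots,T$, is bounded by $Ce^{CD^2/T}$ on $[0,T]$. Chebyshev's extremal inequality extends this to $[-1,T+1]$. The extra factor $e^{CD/\sqrt T}$ only changes the constants.

For each $e\in\{-\frac14,0,\frac14\}$, the polynomial $\sum_lQ_l(x)e^l$ is bounded by $C\Lambda(H)/b$ on the indices in one residue class modulo 3. Apply the bound above with $T=K/3-1$, and then solve for the $Q_l(x)$. This gives
$$b\sum_xG_x\le\Gamma\Lambda(H),\qquad\Gamma=CKe^{CN^2/K}.$$
In particular $\Lambda$ is a norm. Lemma 1 applies with $\eta=c/\Gamma$, and $|\Theta_{13}|\ge\eta^2b^2/20$. ∎

Poisson noise makes matched models nearly indistinguishable.

**Lemma 5.** *The laws of $W$ under an $N$-matched pair have total variation distance at most $(eK^2/(\lambda N))^{N/2}$.*

*Proof.* Reveal $(Y_1,Y_3)$. For each of its values, let $\nu$ be the difference of the two sub-probability laws of $Y_2$. Use the identity
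$$w^y=\sum_{j<N}\binom yj(w-1)^j+(w-1)^N\sum_{i=0}^{y-N}\binom{y-1-i}{N-1}w^i.$$
The first sum integrates to zero against $\nu$. The coefficients of the second sum total $\binom yN$. So the generating function of $\nu$ is $(w-1)^N$ times a polynomial whose coefficients have $\ell_1$ norm at most $\binom KN\|\nu\|_1$.

The coefficients of $(w-1)^Ne^{\lambda(w-1)}$ are $\partial_\lambda^Np_\lambda$. By (1), the total variation distance is at most $\binom KN\sqrt{N!/\lambda^N}$. Now use $N!\ge(N/e)^N$. ∎

### 2.3 Noisy Network Estimation

Let $\Psi_\rho$ be the bivariate Gaussian copula. Its derivative $\partial_\rho\Psi_\rho(a,a')$ is the bivariate normal density at $(\Phi^{-1}(a),\Phi^{-1}(a'))$. Put $\varepsilon=c_0\kappa$, with $c_0=c_0(M)$ small.

A *probe* for entity $j$ is a bounded or polynomial function $h$, together with a random cut $X$ independent of the data, such that
$$\|h(Y_j)-\psi(Y_j)\|_{L^2}\le\varepsilon,\qquad\text{where }\psi(y)=\mathbb P(y\le X).$$
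Its *level* is $\mathbb EF_j(X)$. Its *cost* is the $L^2$ norm of the sum in (2), evaluated at $y=Y_j$. It is *sharp* if its level lies in $[\frac1{2M},1-\frac1{2M}]$ and $\operatorname{Var}F_j(X)\le\varepsilon$.

**Lemma 6.** *Assume (A1) and $\kappa\le1/5$. Suppose each entity has a known list of at most $V$ probes, each of cost at most $V$, and at least one of them sharp. Then $(V/\kappa)^C\log m$ documents suffice to recover the graph with probability at least $1-1/(2m)$.*

*Proof.* Use the even-numbered documents within time $\varepsilon$ of $t_0$. Fix entities $i\ne j$ and let $\rho=\Sigma_{ij}(t_0)$. By (A1), $|\rho|\le1-1/M$.

For probes $(h,X)$ and $(h',X')$ with independent cuts and levels $a,a'$, put
$$J=\mathbb E\Psi_\rho(F_i(X),F_j(X')).$$
By (2), the statistics $\hat h(W_i)$, $\hat h'(W_j)$ and their product estimate $a$, $a'$ and $J$. Each has bias $O(\varepsilon)$ and second moment at most $V^2$. The median of means and a union bound estimate all these quantities within $O(\varepsilon)$, with the required probability.

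Discard probes whose estimated level is outside $[\frac1{4M},1-\frac1{4M}]$. Sharp probes survive. For a surviving pair, define $\tilde\rho$ by $\Psi_{\tilde\rho}(a,a')=J$.

If $\rho\ge0$, then $\Psi_\rho\ge\Psi_0$ and $\Psi_\rho$ is concave in each argument. Jensen's inequality gives $aa'\le J\le\Psi_\rho(a,a')$. (The upper bound is a special case of Borell's inequality [3].) For $\rho\le0$ the inequalities reverse. Thus $\tilde\rho$ always lies between $0$ and $\rho$.

On the whole unit square, $\Psi_\rho$ differs from its tangent plane at $(a,a')$ by at most $C$ times the squared distance from that point. So two sharp probes give $J=\Psi_\rho(a,a')+O(\varepsilon)$. Since $\partial_\rho\Psi_\rho\ge c$ in the relevant range, they give $\tilde\rho=\rho+O(\varepsilon)$.

The same derivative bound shows that the best fit in $[-1+1/M,1-1/M]$ to the estimated $(a,a',J)$ is within $O(\varepsilon)$ of $\tilde\rho$. Let $\hat\Sigma_{ij}$ be the fit of largest modulus over all surviving pairs, and put $\hat\Sigma_{jj}=1$. Then $\|\hat\Sigma-\Sigma(t_0)\|_{\max}\le C_1\varepsilon$.

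Finally, as in CLIME [4], find $\theta$ with $\|\theta\|_1\le M$ and $\|\hat\Sigma\theta-I_{\cdot j}\|_\infty\le MC_1\varepsilon$. The true column is feasible. Any solution satisfies
$$\|\theta-\Theta_{\cdot j}\|_\infty=\|\Theta(\Sigma\theta-I_{\cdot j})\|_\infty\le2M^2C_1\varepsilon<\kappa/2$$
when $c_0$ is small. Thresholding at $\kappa/2$ recovers the graph. ∎

For comparison, known margins make the problem polynomial.

**Proposition 7.** *Under (A1) and (A2), with $k<\infty$ and known margins, $C(k^2+\lambda)^2\kappa^{-3}\log m$ documents suffice to recover the graph with probability at least $1-1/m$.*

*Proof.* By Hoeffding's covariance identity, for $i\ne j$,
$$\operatorname{Cov}(W_i,W_j)=\sum_{x,y}\big[\Psi_\rho(F_i(x),F_j(y))-F_i(x)F_j(y)\big].$$
This is a known function of $\rho$, with derivative at least $c$ on $|\rho|\le1-1/M$ by (A2). The centered product has variance at most $C(k^2+\lambda)^2$. Apply the median of means within time $\varepsilon$ of $t_0$ and invert the function. This estimates $\Sigma_{ij}(t_0)$ within $O(\varepsilon)$. Finish as in Lemma 6. ∎

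### 2.4 Theoretical Analysis

We now combine the construction and the estimator.

**Theorem 1.** *There are $c,C,\kappa_0>0$, depending only on $M$, with the following property. Let $m\ge30$, $\kappa\le\kappa_0$, $\lambda>0$ and $1\le k\le\infty$, and put*
$$r=\min\{k,1/\kappa\},\qquad B=\kappa^{-1}(1+\lambda/r)^r.$$

*(a) If $n\le B^c\log m$, every estimator fails with probability at least $1/2$ on some model satisfying (A1)–(A3). The model can be taken constant in time, with maximum degree at most 2.*

*(b) If $n\ge B^C\log m$, some estimator succeeds with probability at least $1-1/m$ on every model satisfying (A1)–(A3). Assumption (A3) is unnecessary when $\kappa\le1/\min\{k,\lambda\}$.*

*Proof of (a).* Suppose two admissible static models on three entities have different graphs, and their noisy laws are within total variation distance $\gamma\le1/2$. Take $\lfloor m/3\rfloor$ independent blocks, and choose one of the two models uniformly for each. Let any remaining entities be independent fair bits.

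Each block has Bayes error at least $(1-\gamma)^n/2$. If $n\le(\log m)/(4\gamma)$, this is at least $1/(2\sqrt m)$. The posterior is a product over blocks, so the probability of recovering the whole graph is at most
$$\big(1-1/(2\sqrt m)\big)^{\lfloor m/3\rfloor}\le1/2.$$
It therefore suffices to find a pair with $\gamma\le B^{-c}$. The factor $1/4$ is absorbed by decreasing $c$ and $\kappa_0$.

First take three fair bits, with latent correlation $0$ or $\kappa$ between the first two and the third independent. The laws of the first two bits differ by $\frac{\arcsin\kappa}{2\pi}(-1)^{y_1+y_2}$. By (1) and $\|\partial_\lambda p_\lambda\|_1\le2$, this pair has
$$\gamma\le\kappa/(1+\lambda).\tag{6}$$

Now let $r'=\min\{r,\lambda\}$ and $N=\lfloor c_1r'\rfloor$, with $c_1$ small. If $N\le N_0$, then $r$ or $\lambda$ is bounded. In that case $(1+\lambda/r)^r\le(1+\lambda)^C$, and (6) suffices.

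Otherwise use Proposition 3. For small $c_1$, its counts are at most $k$ and its links have strength at least $\kappa$. Also $eK^2/(\lambda N)\le r'/(2\lambda)$. Lemma 5 gives
$$\gamma\le(2\lambda/r')^{-N/2}\le(1+\lambda/r)^{-cr}.$$
The last step uses $2\lambda/r\ge1+\lambda/r$ when $\lambda\ge r$, and $e^\lambda\ge(1+\lambda/r)^r$ otherwise. The smaller of this bound and (6) is at most their geometric mean, which is at most $B^{-c}$. ∎

*Proof of (b).* We build the lists for Lemma 6 with $V\le B^C$. The odd-numbered documents serve as an independent pilot sample, with total failure probability at most $1/(2m)$. We drop the entity index.

*Case 1: $\lambda\le r$.* Here $B\ge2^\lambda$. For $h(y)=\mathbb 1\{y\le x\}$ we have $|\Delta^jh|\le2^j$, so the cost is at most $e^{4\lambda}$.

To choose $x$, note that $\hat h$ is a combination of shifted indicators with total absolute weight $e^{2\lambda}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $Ce^{4\lambda}\log m$ pilot documents estimate $F$ uniformly within $1/(4M)$. By (A2), some $x$ has its estimate in $[\frac3{4M},1-\frac3{4M}]$. Any such $x$ gives a sharp probe with $X=x$.

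*Case 2: $r=k<\lambda$.* For each $x<k$, let $h$ be the polynomial of degree at most $k$ that equals $\mathbb 1\{y\le x\}$ on $\{0,\dots,k\}$. One of these probes is sharp by (A2).

Newton's formula and $|\Delta^ih(0)|\le2^i$ give $|\Delta^jh(y)|\le2^j3^k$ for $0\le y\le k$. The cost is therefore at most
$$9^k\sum_{j\le k}\frac{(4\lambda)^j}{j!}\le(36e\lambda/k)^k\le B^C.$$
These two cases cover $\kappa\le1/\min\{k,\lambda\}$ and do not use (A3).

*Case 3: $r=1/\kappa<\min\{k,\lambda\}$.* Here $B\ge2^r$ and $B\ge1+\lambda$. Assumptions (A2) and (A3) give $c\sigma^2\le\operatorname{Var}Y\le C\sigma^2$. The noise adds $\lambda$ to both the mean and the variance. So by the median of means, $C(1+\lambda)^2\log m$ pilot documents provide $\hat\mu,\hat\sigma$ with
$$|\hat\mu-\mathbb EY|\le\sigma,\qquad c\sigma\le\hat\sigma\le\sigma.$$
By Chebyshev's inequality, the interval $[\min\mathcal C,\max\mathcal C+1)$ lies within $C\hat\sigma$ of $\hat\mu$. We place cuts in this range. Set $\beta=c_2\sqrt\varepsilon\,\hat\sigma$, with $c_2$ small.

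If $\beta<1$, take $X=x$ for each integer $x$ in the range. One of these cuts is sharp. On the integers, $\mathbb 1\{y\le x\}$ agrees with
$$\psi(y)=\frac12+\frac1{2\pi}\int_0^\pi\frac{\sin((x+\frac12-y)t)}{\sin(t/2)}\,dt.$$
This function is entire of exponential type $\pi$, and is bounded on $\mathbb R$ by an absolute constant.

If $\beta\ge1$, take $X=x+\beta\tau$, with $x$ on a grid of spacing $\beta$. Here $\tau$ has density proportional to $(\sin(t/4)/t)^4$, so it has finite variance and $\psi$ has exponential type at most $1/\beta$. Apply the Hardy–Littlewood weak-type inequality to the measure $dF$. It gives a point $x^*\in[\min\mathcal C,\max\mathcal C+1)$ with
$$|F(x^*+t)-F(x^*)|\le C|t|/\sigma\qquad\text{for all }t.$$
The grid point nearest to $x^*$ has $\mathbb E(F(X)-F(x^*))^2\le C\beta^2/\sigma^2\le\varepsilon$, so its cut is sharp.

In both subcases the list has $O(\sqrt r)$ members. Put $\omega=\pi/\max\{1,\beta\}$, so that $\omega\le\pi$ and $\omega\sigma\le C\sqrt r$. Bernstein's inequality for functions of exponential type gives $|\psi^{(i)}|\le C\omega^i$ on $\mathbb R$.

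Let $h$ be the Taylor polynomial of $\psi$ at $\hat\mu$ of degree less than $D=\lceil C_2r\rceil$. For large $C_2$, (A3) gives
$$\|h(Y)-\psi(Y)\|_{L^2}\le\frac{C(C\omega\sigma\sqrt D)^D}{D!}\le e^{-D}\le\varepsilon,$$
so $h$ is a probe. Its differences of order $j\ge D$ vanish. For $j<D$, the mean value theorem gives $|\Delta^jh(y)|\le C\pi^je^{\omega|y-\hat\mu|+\pi D}$. By (A3), $\mathbb Ee^{4\omega|Y-\hat\mu|}\le e^{Cr}$. The cost is therefore at most
$$e^{Cr}\sum_{j<D}\frac{(\pi^2\lambda)^j}{j!}\le e^{Cr}(1+\pi^2\lambda/D)^D\le B^C.\qquad∎$$

Entity counts in text are often zero. A constant mass at zero changes the exponent.

**Theorem 2.** *Let $k=\infty$, and replace (A2) and (A3) by (Z). Put $L=\log(1/\kappa)$ and*
$$B=\kappa^{-1}\exp(\lambda^{1/3}L^{2/3}).$$
*For $m\ge30$ and $\kappa\le\kappa_0(M)$, the upper bound (b) of Theorem 1 holds with this $B$. The lower bound (a) holds if also $\kappa\le\lambda^{-3}$.*

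*Proof.* For the upper bound, let $\vartheta=\min\{1,(L/\lambda)^{1/3}\}$. Let $g$ be the outer function on the unit disk with boundary modulus $\varepsilon^{1-\pi/\vartheta}$ on the arc $|t|\le\vartheta$ and $\varepsilon$ elsewhere. Its log-modulus has mean zero, so we may normalize $g(0)=1$. Define the real function
$$h(y)=\frac1{2\pi}\int_{-\vartheta}^{\vartheta}e^{iyt}g(e^{it})\,dt.$$
For integers $y\ge0$, the same integral over the whole circle equals $\mathbb 1\{y=0\}$. The omitted part has modulus at most $\varepsilon$. So $h$ is a sharp probe with $X=0$. Since $|\Delta^jh|\le\vartheta^j\varepsilon^{-\pi/\vartheta}$, its cost is at most $\varepsilon^{-2\pi/\vartheta}e^{\lambda\vartheta^2}\le B^C$. Lemma 6 applies.

For the lower bound, we again need a pair with $\gamma\le B^{-c}$. Set
$$N=\lfloor c_1(\lambda L^2)^{1/3}\rfloor,\qquad K=3\lceil C_1N^2/L\rceil,$$
choosing $C_1$ large and then $c_1$ small. If $N<L$, then $B\le\kappa^{-C}$ and (6) suffices.

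Otherwise $K\ge3N+6$, and Proposition 4 applies. The choice of $C_1$ makes its factor $e^{-CN^2/K}$ at least $\kappa^{1/20}$. Since $\lambda\le\kappa^{-1/3}$, we have $K\le C\kappa^{-2/9}L^{1/3}$. For small $\kappa_0$, the hidden link therefore has strength at least
$$c\,\kappa^{8/9+1/20}L^{-4/3}\ge\kappa.$$
The choice of $c_1$ gives $eK^2/(\lambda N)\le36eC_1^2c_1^3\le e^{-2}$. Hence $\gamma\le e^{-N}$ by Lemma 5. Combine this with (6) as before. ∎

## 3 Case Studies

We work out four consequences of the theorems. Each is a worst-case statement under the corresponding assumptions.

**Known and unknown margins.** Take $k=\lambda=1/\kappa$. With known margins, $O(\kappa^{-7}\log m)$ documents suffice by Proposition 7. With unknown margins, the minimax number is $2^{\Theta(1/\kappa)}\log m$. The hard networks are static, well conditioned and of degree at most 2, and they satisfy the irrepresentability condition.

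**Tolerable noise.** For unbounded counts, $\mathrm{poly}(1/\kappa)\log m$ documents suffice if and only if $\lambda=O(\log(1/\kappa))$. This holds in the settings of both theorems. For Theorem 2, the range $\lambda>\kappa^{-1/3}$ follows from the case $\lambda=\kappa^{-1/3}$, because an estimator can add more noise itself.

**Weakest detectable link.** The analysis in [19] works at a resolution of order $n^{-1/6}\log n\sqrt{\log m}$. Suppose $k$ and $\lambda$ are both at least $C\log n$, for a large constant $C$ and large $n$. By Theorem 1, no method can then guarantee recovery of links of strength $1/(C\log n)$.

**Heavy noise.** For fixed $k$ and $\kappa$, the sample size in Theorem 1 grows as $\lambda^{\Theta(\min\{k,1/\kappa\})}$ when $\lambda\to\infty$. This also shows that Proposition 3 is optimal. Any $N$-matched pair forces $\Omega(\lambda^{N/2})$ documents by Lemma 5. Under (A2) and (A3), its hidden link must therefore have strength $O(1/N)$.

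## 4 Conclusion

Under (A1)–(A3), we determined the number of documents needed to recover an evolving nonparanormal network from counts with Poisson noise, up to a constant factor in the exponent. Unknown margins and noise each allow polynomial sample size on their own. Together they force a cost at least exponential in $\min\{k,\lambda,1/\kappa\}$. Three questions remain open: the exact constants in the exponents, whether (A3) is needed when $1/\kappa<\min\{k,\lambda\}$, and the zero-inflated rate when $\kappa>\lambda^{-3}$.
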